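# On the Width of the Narrow Layers in Deep ReLU Networks with One Wide Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent can train a deep ReLU network on $N$ samples when only the last hidden layer is wide. The other hidden layers may have constant width if the initial weights are chosen by hand, whereas the known guarantee for Gaussian weights asks for a power of $N$. We determine how narrow these layers can be. For LeCun's initialization, fixed depth and worst-case separated data, the threshold is
$$\log_2N+\log_2\log_2N+O(1).$$
Above it, gradient descent on all layers converges linearly to zero loss with high probability. The last hidden layer needs only $Nn_0$ neurons up to logarithmic factors, where $n_0$ is the input dimension. Below it, there is a data set on which gradient descent fails with high probability, for every width of the later layers and every learning rate. We also show that a single bottleneck at depth $l$ can be narrower. Its critical width is $(\log N)/I_l$, for an explicit $I_l\sim l^2/(18\pi^2)$.

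## 1. Introduction

Convergence guarantees for neural networks are usually compared by the size of the widest layer. This paper is about the narrowest ones. Take $L\ge3$ layers of widths $n_1,\dots,n_L$, data $X\in\mathbb R^{N\times n_0}$ with rows $x_i$, and labels $Y\in\mathbb R^{N\times n_L}$. With $\sigma(x)=\max(0,x)$, set
$$F_0=X,\qquad F_l=\sigma(F_{l-1}W_l)\quad(l\in[L-1]),\qquad F_L=F_{L-1}W_L .$$
For $\theta=(W_l)_{l=1}^L$, write $R(\theta)=F_L-Y$ and $\Phi(\theta)=\frac12\|R(\theta)\|_F^2$. Under LeCun's initialization, the entries of $W_l$ are independent $\mathcal N(0,1/n_{l-1})$. We call layers $1,\dots,L-2$ *narrow* and abbreviate $n=n_{L-1}$.

Nguyen (2021) derives the convergence of gradient descent (GD) from a lower bound on $\sigma_{\min}(F_{L-1})$. For suitably chosen initial weights, his theorem permits narrow layers of constant width. His corollary for Gaussian weights needs narrow layers of width $m=N^{\Omega(1)}$. It also needs $n=\tilde\Omega(N^3\max(m,n_0)^3)$, random data, and a reduced variance in the output layer. Where between a constant and a power of $N$ does the true requirement on $m$ lie?

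There is a simple obstruction. A sample activates at most one neuron of a Gaussian layer of width $m$ with probability $(m+1)2^{-m}$. Two samples that activate only the same neuron have proportional features from then on, so they cannot receive outputs of opposite signs. This suggests the condition $Nm2^{-m}\to0$.

Its sufficiency is less clear. At this width some samples activate only a handful of neurons, and the Gram matrix of the layer is far from its expectation. Moreover, two nearby samples can be merged with probability of order $m2^{-m}$, so a union bound over all pairs would ask for $m\ge2\log_2N$. We instead sort the samples by their number $a$ of active neurons. Only $m^{O(a)}$ samples have at most $a$, and $a$ active neurons give $a-1$ independent chances to keep a pair apart.

The separation must then survive training. Here narrowness helps. The narrow layers have so few parameters that one draw of the wide layer is well conditioned for *all* their values near the initialization.

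**Main Contributions.** We give a counting condition on the initial activations under which GD converges (Theorem 2.5). We then show that, at fixed depth, the worst-case probability of failure caused by narrow layers of width $m$ has order $\min(1,Nm2^{-m})$ (Sections 3.1 and 3.2). This locates the threshold up to an additive constant. The positive result holds for arbitrary separated data and the unmodified LeCun initialization. In polylogarithmic input dimension it uses $N\operatorname{polylog}N$ parameters in total. Finally, we find the critical width of a bottleneck at a given depth (Section 3.3). At depth $\sqrt{\log N}$, any width tending to infinity is enough.

## 2. Main Result

GD is the iteration $\theta_{k+1}=\theta_k-\eta J(\theta_k)^TR(\theta_k)$, where $J$ is the Jacobian of $F_L$ computed by the chain rule with $\sigma'(0)=0$. A superscript $0$ refers to the initialization. We write $\|\theta\|$ for the Euclidean norm and $\sigma_{\min}(F)=\lambda_{\min}(FF^T)^{1/2}$. The area spanned by two vectors is given by
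$$\|u\wedge v\|^2=\|u\|^2\|v\|^2-\langle u,v\rangle^2=\sum_{j<j'}(u_jv_{j'}-u_{j'}v_j)^2 .$$
For a matrix $H$ with rows $h_i$, let $\operatorname{sep}(H)=\min_{i\ne k}\|h_i\wedge h_k\|$.

**Assumption 2.1.** *We have $N\ge2$, $\|x_i\|\le\sqrt{n_0}$ for all $i$, and $\operatorname{sep}(X)\ge\delta n_0$ for some $\delta>0$.*

For data of norm $\sqrt{n_0}$, this says that the angle between any two samples has sine at least $\delta$.

We need three lemmas. The first concerns one narrow layer.

**Lemma 2.2.** *Let $h_1,\dots,h_N\in\mathbb R^d$ be nonzero, and let $G\in\mathbb R^{d\times m}$ have independent standard Gaussian entries. Let $b_i$ be the number of $j$ with $(G^Th_i)_j\ge\|h_i\|/m$. Fix $\Gamma\ge2$ and $q\in(0,1)$. Outside an event of probability at most $q$, the condition*
$$\#\{i:b_i\le a\}<\Gamma^{a-1}\qquad\text{for all integers }a\ge1\tag{1}$$
*implies that, for all $i,k$,*
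$$\|\sigma(G^Th_i)\wedge\sigma(G^Th_k)\|\ge\frac{q\,\|h_i\wedge h_k\|}{36\,\Gamma^2m^2\sqrt{2\log(4Nm/q)}} .\tag{2}$$

**Proof:** By homogeneity we may assume $\|h_i\|=1$. Put $z_i=G^Th_i$ and
$$t=\frac1{3m},\qquad\tau=\frac{t}{\sqrt{2\log(4Nm/q)}},\qquad\xi=\frac q{4\Gamma^2}.$$
The factor in (2) equals $t\tau\xi$.

Write $G=G'+\tau G''$, where $G'$ and $G''$ are independent Gaussian matrices with entry variances $1-\tau^2$ and $1$. Let $S_i=\{j:(G'^Th_i)_j\ge2t\}$. With probability at least $1-q/2$, all the numbers $\tau|(G''^Th_i)_j|$ are at most $t$. In that case
$$|S_i|\ge b_i,\qquad z_{ij}\ge t\quad\text{for all }j\in S_i.\tag{3}$$
So (1) and (3) imply that (1) also holds with $|S_i|$ in place of $b_i$. This last property depends only on $G'$. Fix a $G'$ that has it. Taking $a=1$ shows that $|S_i|\ge2$ for every $i$.

Consider an ordered pair $(i,k)$ with $|S_k|\le|S_i|=a$ and $s=\|h_i\wedge h_k\|>0$. Write $h_k=ch_i+se$, where $e$ is a unit vector orthogonal to $h_i$. Call the pair *bad* if
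$$\operatorname{dist}\big((G^Te)_{S_i},\ \mathbb R\,(z_i)_{S_i}\big)\le\tau\xi .$$
Given $G'$ and $z_i$, the vector $(G^Te)_{S_i}$ is Gaussian with covariance $\tau^2\mathbb I_a$. For a bad pair, $a-1$ orthonormal coordinates of this vector lie in $[-\tau\xi,\tau\xi]$. This has probability at most $\xi^{a-1}$. For each $a$ there are fewer than $\Gamma^{2(a-1)}$ such pairs. Hence a bad pair exists with probability at most $\sum_{a\ge2}(q/4)^{a-1}\le q/3$.

Now suppose that (3) holds and no pair is bad, and take $(i,k)$ as above.

If $z_{kj}\le0$ for some $j\in S_i$, pick any $j'\in S_k$. The $2\times2$ minor of $\sigma(z_i),\sigma(z_k)$ on the coordinates $j,j'$ is $z_{ij}z_{kj'}\ge t^2$, which gives (2).

Otherwise both $z_i$ and $z_k$ are positive on $S_i$, and
$$\|\sigma(z_i)\wedge\sigma(z_k)\|\ge\|(z_i)_{S_i}\wedge(z_k)_{S_i}\|=s\,\|(z_i)_{S_i}\wedge(G^Te)_{S_i}\|\ge s\,t\,\tau\xi .\qquad\Box$$

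The second lemma concerns the wide layer with a fixed input. Its proof follows a standard route, as in Nguyen, Mondelli and Montúfar (2021). It uses the kernel of Cho and Saul (2009): standard Gaussians $g,g'$ with correlation $t$ satisfy
$$2\,\mathbb E\,\sigma(g)\sigma(g')=\kappa(t):=\frac{\sqrt{1-t^2}+t(\pi-\arccos t)}{\pi}.$$

**Lemma 2.3.** *There is an absolute constant $c_1$ with the following property. Let $A\ge\max(2,m,\log 2N)$. Let $H\in\mathbb R^{N\times m}$ have rows of norm at most $A$ and $\operatorname{sep}(H)\ge1/A$. If $W\in\mathbb R^{m\times n}$ has independent $\mathcal N(0,1/m)$ entries, then*
$$\mathbb P\big(\sigma_{\min}(\sigma(HW))\le\sqrt n\,A^{-c_1}\big)\le N\exp(-nA^{-c_1}/N).$$

**Proof:** The rows of $H$ have norm at least $A^{-2}$, and their cosines satisfy $t_{ik}^2\le1-A^{-6}$ for $i\ne k$. Choose an even integer $r\in[2A^7,3A^7]$. Then $|t_{ik}|^r\le e^{-A}\le1/(2N)$, so $(t_{ik}^r)_{i,k}\succeq\frac12\mathbb I$.

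We have $\kappa(0),\kappa'(0)>0$ and $\kappa''(t)=1/(\pi\sqrt{1-t^2})$. Thus all Taylor coefficients of $\kappa$ are nonnegative, and that of $t^r$ is at least a constant times $r^{-5/2}$. Entrywise powers of a Gram matrix are positive semidefinite. Therefore a column $w$ of $W$ satisfies
$$\mathbb E\,\sigma(Hw)\sigma(Hw)^T\succeq\lambda\mathbb I,\qquad\lambda=A^{-O(1)}.$$

Next, $\|\sigma(Hw)\|^2\le NA^2\|w\|^2$, $\mathbb Ee^{\|w\|^2/4}\le\sqrt2$ and $N\le e^A$. So for some $T=A^{O(1)}$, the matrix $Z=\sigma(Hw)\sigma(Hw)^T\mathbf 1\{\|w\|^2\le T\}$ has $\mathbb EZ\succeq\frac\lambda2\mathbb I$ and $\|Z\|_2\le NA^2T$.

The matrix Chernoff bound (Tropp, 2012) applies to a sum of independent positive semidefinite $N\times N$ matrices of norm at most $b$ whose expectation is at least $\mu\mathbb I$. It states that the smallest eigenvalue exceeds $\mu/2$, except with probability at most $Ne^{-\mu/(8b)}$. Apply it with $\mu=n\lambda/2$ and $b=NA^2T$. $\Box$

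The third lemma is deterministic. Criteria of this form are known for smooth losses (Oymak and Soltanolkotabi, 2019; Chatterjee, 2022). For ReLU we combine a rescaling with the chain rule along curves, an idea used by Davis et al. (2020) and Bolte and Pauwels (2021). Unlike Theorem 2.2 of Nguyen (2021), the lemma does not ask the output layer to dominate the hidden ones.

**Lemma 2.4.** *Suppose that $\sigma_{\min}(F_{L-1})\ge\alpha>0$ on the closed ball $\mathcal B$ of radius $4\|R(\theta_0)\|_F/\alpha$ around $\theta_0$. Then there is $\eta_0>0$ such that, for all $0<\eta\le\eta_0$ and $k\ge0$,*
$$\Phi(\theta_k)\le16\,e^{-\eta\alpha^2k}\,\Phi(\theta_0).$$

**Proof:** Let $r(\theta)=\|R(\theta)\|_F$, $T=\alpha^{-2}$, and
$$\Omega=\{\theta:\|\theta-\theta_0\|+4r(\theta)/\alpha\le4r(\theta_0)/\alpha\}.$$
We claim that for all small $\eta$, uniformly in $\theta\in\Omega$, the first $\lfloor T/\eta\rfloor$ iterates started at $\theta$

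- stay within $2r(\theta)/\alpha$ of $\theta$,
- have residual at most $2r(\theta)$, and
- end with residual at most $r(\theta)/2$.

The last of these iterates then lies in $\Omega$ again. Repeating gives $r(\theta_k)\le4\cdot2^{-\eta\alpha^2k}r(\theta_0)$, which proves the lemma.

*Rescaling.* Suppose that the claim fails along $\eta_\nu\to0$ and $\theta^\nu\in\Omega$. Then $r_\nu=r(\theta^\nu)>0$. For $t\in[0,T]$, let $\vartheta_\nu(t)$ be iterate number $\lfloor t/\eta_\nu\rfloor$ started at $\theta^\nu$. Freeze this path at the first time $T_\nu$ at which it is farther than $2r_\nu/\alpha$ from $\theta^\nu$. Put $T_\nu=T$ if there is no such time.

On $\mathcal B$ the network is Lipschitz and $J$ is bounded. So each step has length $O(\eta_\nu r_\nu)$, and the path stays in $\mathcal B$ for large $\nu$. For any Lipschitz function $f$ on $\mathcal B$, the path
$$t\mapsto\big(f(\vartheta_\nu(t))-f(\theta^\nu)\big)/r_\nu$$
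therefore has increments $O(|t-s|+\eta_\nu)$. Along a subsequence it converges uniformly to a Lipschitz path $\tilde f$. We arrange this for $\theta$ itself, for all $F_l$, and for all $Z_l=F_{l-1}W_l$.

Passing to a further subsequence, we may assume that $T_\nu\to T_*$, and that $\vartheta_\nu\to\vartheta$ and $R(\vartheta_\nu)/r_\nu\to U$ uniformly. Here $\|U(0)\|_F=1$ and $U'=\tilde F_L'$. We may also assume that $z(\theta^\nu)/r_\nu$ has a limit $\zeta\in[-\infty,\infty]$ for each entry $z$ of each $Z_l$.

*Chain rule.* Expanding the increments of the product $F_{l-1}W_l$ and passing to the limit gives
$$\tilde Z_l'=\tilde F_{l-1}'\,W_l(\vartheta)+F_{l-1}(\vartheta)\,\tilde W_l'\qquad\text{a.e.}\tag{4}$$
For a hidden pre-activation $z$ and $h=\sigma(z)$, we also have
$$\sigma'\big(z(\vartheta_\nu(t))\big)\,\tilde z'(t)\longrightarrow\tilde h'(t)\qquad\text{for a.e. }t.\tag{5}$$
Indeed, if $\zeta=\pm\infty$, the sign of $z$ is constant along the path for large $\nu$. If $\zeta$ is finite, then $\tilde h=\sigma(\zeta+\tilde z)-\sigma(\zeta)$. Where $\zeta+\tilde z(t)\ne0$, the sign of $z(\vartheta_\nu(t))$ is eventually that of $\zeta+\tilde z(t)$. Almost everywhere on the set $\{\zeta+\tilde z=0\}$, both $\tilde z'$ and $\tilde h'$ vanish.

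By induction over the layers, (4) and (5) show that $J(\vartheta_\nu)\tilde\theta'\to U'$ almost everywhere and boundedly.

*Energy identity.* The functions $v_\nu=-J(\vartheta_\nu)^TR(\vartheta_\nu)/r_\nu$ are bounded. By the GD update, their primitives converge to $\tilde\theta$ on $[0,T_*]$. Hence $v_\nu\to\tilde\theta'$ weakly in $L^2[0,T_*]$, and for $t\le T_*$,
$$\int_0^t\|\tilde\theta'\|^2=\lim_\nu\int_0^t\langle v_\nu,\tilde\theta'\rangle=-\int_0^t\langle U,U'\rangle .$$
The output block of $v_\nu$ converges uniformly to $-F_{L-1}(\vartheta)^TU$. So $\|\tilde\theta'\|\ge\alpha\|U\|_F$, and almost everywhere
$$\tfrac12\big(\|U\|_F^2\big)'=-\|\tilde\theta'\|^2\le-\alpha\|U\|_F\|\tilde\theta'\|\le-\alpha^2\|U\|_F^2 .$$
It follows that $\|U(t)\|_F\le e^{-\alpha^2t}$ and $\|\tilde\theta(t)\|\le1/\alpha$ on $[0,T_*]$.

If infinitely many of the paths were frozen, we would have $\|\tilde\theta(T_*)\|\ge2/\alpha$. So for large $\nu$ none is, and $T_*=T$. Since $e^{-1}<1/2$, uniform convergence now gives all three parts of the claim for large $\nu$. This is a contradiction. $\Box$

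We can now state the main theorem. For $l\in[L-2]$, let $b_{l,i}$ be the count in Lemma 2.2 for row $i$ of $F_{l-1}^0$ and $G=\sqrt{n_{l-1}}\,W_l^0$. Set $b_{l,i}=0$ if that row is zero. Thus $b_{l,i}$ is the number of neurons in layer $l$ that sample $i$ activates with a small margin.

**Theorem 2.5.** *There is an absolute constant $C$ with the following property. Let Assumption 2.1 hold, and use LeCun's initialization. Let $n_1,\dots,n_{L-2},n_L\le M$. Fix $p\in(0,1)$ and $\Gamma_1,\dots,\Gamma_{L-2}\ge2$, and define*
$$Q=\frac{LM\log(4Nn_0)}p,\qquad B=\frac{Q^L}{\delta}\prod_{l=1}^{L-2}\Gamma_l .$$
*Suppose that $n\ge Nn_0B^C$. Outside an event of probability at most $p$, the conditions*
$$\#\{i:b_{l,i}\le a\}<\Gamma_l^{\,a-1}\qquad\text{for all integers }a\ge1\text{ and }l\in[L-2]\tag{6}$$
*imply the following. For every $Y$ with $\|Y\|_F\le\sqrt N$, every small enough $\eta>0$ and all $k\ge0$,*
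$$\Phi(\theta_k)\le16\exp(-\eta\,nB^{-C}k)\,\Phi(\theta_0).\tag{7}$$

**Proof:** Put $q=p/(2L)$. All implicit constants below are absolute and do not depend on $C$.

*Step 1: the narrow layers.* We have $\mathbb E\|W_l^0\|_F^2=n_l$. Also, $\mathbb E\|F_l^0\|_F^2/n_l$ is nonincreasing in $l$, and so is at most $N$. By a Gaussian tail bound and Markov's inequality, with probability at least $1-(L+1)q$,
$$\max_{i,j}|(XW_1^0)_{ij}|\le\sqrt{2\log\frac{2NM}q},\qquad\|W_l^0\|_F^2\le\frac{n_l}q\quad(l<L),\qquad\|F_L^0\|_F^2\le\frac{NM}q.\tag{8}$$
Apply Lemma 2.2 to each narrow layer, conditionally on the earlier ones. Outside an event of probability $(L-2)q$, (6) gives
$$\operatorname{sep}(F_l^0)\ge\Gamma_l^{-2}Q^{-O(1)}\operatorname{sep}(F_{l-1}^0)/n_{l-1}\qquad(l\in[L-2]).$$
Hence $\operatorname{sep}(F_{L-2}^0)\ge B^{-O(1)}$.

Let $\omega=(W_1,\dots,W_{L-2})$, and let $H(\omega)=F_{L-2}$ have rows $h_i(\omega)$. Within distance $n_0^{-1/2}$ of $\omega_0$, (8) bounds the rows of $F_1$ and the matrices $W_2,\dots,W_{L-2}$ in norm by $Q^{O(1)}$. Since $\sigma$ is 1-Lipschitz, there is a deterministic $A=B^{O(1)}$ such that on this ball
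$$\|h_i(\omega)\|\le A,\qquad\|h_i(\omega)-h_i(\omega')\|\le A\sqrt{n_0}\,\|\omega-\omega'\|,\qquad\operatorname{sep}(H(\omega_0))\ge2/A .$$
We take $A\ge Q^2$, so that also $\|R(\theta_0)\|_F\le A\sqrt N$.

Let $\Delta=1/(2A^3\sqrt{n_0})$. If $\|\omega-\omega_0\|\le\Delta$, each area $\|h_i\wedge h_k\|$ differs from its initial value by at most $2A\cdot A\sqrt{n_0}\,\Delta=1/A$. Hence $\operatorname{sep}(H(\omega))\ge1/A$.

*Step 2: the wide layer.* Condition on an $\omega_0$ with these properties. The ball $\|\omega-\omega_0\|\le\Delta$ has dimension at most $n_0M+LM^2\le n_0A$. It therefore has a net of mesh $A^{-c_1-2}/(4\sqrt{Nn_0})$ with at most $\exp(n_0A^{O(1)})$ points. By Lemma 2.3,
$$\sigma_{\min}\big(\sigma(H(\omega)W_{L-1}^0)\big)\ge\sqrt n\,A^{-c_1}$$
at every point of the net, except with probability $N\exp(n_0A^{O(1)}-nA^{-c_1}/N)$. This is at most $q$ when $C$ is large. The excluded events now have total probability at most $2Lq=p$.

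Take any $\theta$ with $\|\theta-\theta_0\|\le\Delta$. Replacing $W_{L-1}$ by $W_{L-1}^0$ changes $F_{L-1}$ by at most $A\sqrt N$ in Frobenius norm. We then move $\omega$ to the nearest point of the net. Since $\|W_{L-1}^0\|_2\le A\sqrt n$, this changes $F_{L-1}$ by at most $\frac14\sqrt nA^{-c_1}$. For large $C$, Weyl's inequality yields
$$\sigma_{\min}(F_{L-1}(\theta))\ge\alpha:=\tfrac12\sqrt n\,A^{-c_1}.$$

*Step 3: training.* For large $C$,
$$4\|R(\theta_0)\|_F/\alpha\le8A^{c_1+1}\sqrt{N/n}\le\Delta,\qquad\alpha^2\ge nB^{-C}.$$
Lemma 2.4 now gives (7). $\Box$

The upper limit on $\eta$ comes from a compactness argument. It depends on the data and on $\theta_0$, and we do not estimate it. On the other hand, the good event in the theorem does not depend on the labels. Below, we say that *GD succeeds* when the conclusion (7) holds for all $Y$ with $\|Y\|_F\le\sqrt N$.

## 3. Applications of Theorem 2.5

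It remains to decide when (6) holds. Since it only counts samples, first-moment estimates are enough to verify it.

### 3.1 All Other Layers Narrow: Width $\log_2N+\log_2\log_2N+\omega(1)$ Suffices

**Corollary 3.1.** *Let Assumption 2.1 hold, and use LeCun's initialization. Suppose that the narrow layers have widths in $[m,M]$, that $n_L\le M$, and that*
$$n\ge Nn_0\,\delta^{-C}Q^{2CL},$$
*with $C$ and $Q$ as in Theorem 2.5. Then GD succeeds with probability at least $1-p-11LNm2^{-m}$.*

**Proof:** Take $\Gamma_l=4n_l\le Q$, so that $B\le Q^{2L}/\delta$. Consider a narrow layer $l$ of width $w$. Condition on earlier layers that satisfy (6). The rows of $F_{l-1}^0$ are then nonzero.

For a fixed sample, the neurons miss the margin independently, each with probability at most $\frac12(1+1/w)$. For $a\le w$ this gives
$$\mathbb P(b_{l,i}\le a)\le\binom wa\Big(\frac{1+1/w}2\Big)^{w-a}\le e\,(2w)^a\,2^{-w}.$$
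The final bound also holds trivially for $a>w$. By Markov's inequality, (6) fails at layer $l$ with probability at most
$$\sum_{a\ge1}\frac{eN(2w)^a2^{-w}}{(4w)^{a-1}}=4e\,Nw2^{-w}\le11Nw2^{-w}.\tag{9}$$
Sum over the layers, using that $w2^{-w}$ is nonincreasing on the positive integers. $\Box$

Let $L$ and $n_L$ be fixed, let $M$ and $1/\delta$ be polylogarithmic in $N$, and take $p=1/\log N$. If
$$m-\log_2N-\log_2\log_2N\to+\infty,$$
then $Nm2^{-m}\to0$. So GD succeeds with probability tending to one for $n=Nn_0\operatorname{polylog}(Nn_0)$.

If $n_0$ is also polylogarithmic, the whole network has $N\operatorname{polylog}N$ parameters. This is optimal up to the logarithmic factor, since a locally Lipschitz map of fewer than $N$ parameters cannot cover a ball of label vectors.

### 3.2 A Matching Lower Bound: Width $\log_2N+\log_2\log_2N-\omega(1)$ Fails

The next statement is about GD itself, and does not depend on any method of proving convergence.

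**Theorem 3.2.** *Let $N$ be even, $n_0\ge N$, $n_1=m$ and $n_L=1$. There are data satisfying Assumption 2.1 with $\delta=\sin(1/m)$, and labels in $\{-1,1\}$, with the following property. For any depth and any widths $n_2,\dots,n_{L-1}$, with probability at least*
$$1-\exp\big(-\tfrac13Nm2^{-m}\big)$$
*over LeCun's initialization, $\Phi(\theta_k)\ge\frac12$ for all $k$ and all learning rates.*

**Proof:** Choose $N/2$ mutually orthogonal planes. In each, place two samples of norm $\sqrt{n_0}$ at angle $1/m$, with labels $+1$ and $-1$.

Call a first-layer neuron *off* for a pair if both its pre-activations on that pair are negative. At initialization this has probability $\pi_0=\frac12(1-\frac1{\pi m})$, independently over neurons and pairs. Call a pair *trapped* if exactly $m-1$ neurons are off for it. This has probability
$$m\pi_0^{m-1}(1-\pi_0)\ge(1-1/\pi)\,m2^{-m}\ge\tfrac23m2^{-m}.$$
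So a trapped pair exists with the stated probability.

The gradient with respect to the incoming weights of a first-layer neuron is a linear combination of the samples that activate it. If the neuron is off for a pair, all these samples are orthogonal to the plane of that pair. Its two pre-activations therefore do not change, and it stays off forever.

Hence, at every iteration, the two rows of $F_1$ belonging to a trapped pair are nonnegative multiples of one coordinate vector. By positive homogeneity, the two outputs are nonnegative multiples of one real number. At least one of them is at distance at least $1$ from its label. $\Box$

If $m-\log_2N-\log_2\log_2N\to-\infty$, then $Nm2^{-m}\to\infty$, and GD fails with probability tending to one. The example has $1/\delta=O(\log N)$, so it belongs to the class covered by Section 3.1. It does use a large input dimension. In lower dimension, the case $l=1$ of the next result shows that the initialization still degenerates below $(1-\varepsilon)\log_2N$.

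### 3.3 A Bottleneck at Depth $l$: Width $(1+\varepsilon)(\log N)/I_l$ Suffices

The inputs to a deeper layer are positively correlated. They tend to activate the same neurons, which makes exceptional samples rarer. Let $\Psi$ be the standard normal distribution function, and let $g\sim\mathcal N(0,1)$. Define
$$\rho_0=0,\qquad\rho_k=\kappa(\rho_{k-1}),\qquad I(\beta)=-\mathbb E\log\Psi(\beta g),\qquad I_l=I\Big(\sqrt{\tfrac{\rho_{l-1}}{1-\rho_{l-1}}}\Big).$$
Then $I_1=\log2$, and $1/I_l$ is about $1.44$, $1.19$, $1.01$ for $l=1,2,3$. It is known that $1-\rho_k\sim9\pi^2/(2k^2)$ (Hayou et al., 2019). Since $I(\beta)\sim\beta^2/4$ as $\beta\to\infty$, we get $I_l\sim l^2/(18\pi^2)$.

**Corollary 3.3.** *Fix $\varepsilon\in(0,1)$ and let $N\to\infty$. Let Assumption 2.1 hold with $n_0\le N$ and $\delta\ge N^{-o(1)}$. Use LeCun's initialization with $L\le\sqrt{\log N}+2$, and put $M=\lceil\log^5N\rceil$. Suppose that one narrow layer $l$ has width $m\le M$ with $m\to\infty$, that the other narrow layers have width $M$, and that $n_L\le M$.*

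*(a) If $mI_l\ge(1+\varepsilon)\log N$ and $n\ge N^{1+\varepsilon}n_0$, then GD succeeds with probability $1-o(1)$.*

*(b) Suppose that $mI_l\le(1-\varepsilon)\log N$ and that all cosines between distinct samples are at most $o(1)$. Then, with probability $1-o(1)$, some sample has only negative pre-activations in layer $l$. In particular, for every $n$, we have $\sigma_{\min}(F_{L-1}^0)=0$, and the tangent kernel $JJ^T$ is singular at $\theta_0$.*

**Proof:** Put $\rho=\rho_{l-1}$ and $\beta=\sqrt{\rho/(1-\rho)}$. We use the elementary bounds
$$|(\log\Psi)'(x)|\le1+|x|,\qquad I(b)\asymp1+b^2\quad(b\ge0).\tag{10}$$
For the lower bound on $I$, Jensen's inequality gives $I(b)\ge\log2$, and the Gaussian tail bound gives $I(b)\ge b^2/4$.

*The input to layer $l$.* Consider any $2N$ nonzero inputs. By Bernstein's inequality and a union bound, with probability $1-O(1/N)$ a layer of width $M$ maps every cosine $t$ between them to $\kappa(t)+O(\log^{-2}N)$. The function $\kappa$ is 1-Lipschitz, and $1-\rho\gtrsim1/\log N$. So with probability $1-o(1)$, after $l-1$ layers every input cosine $t$ has become
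$$\kappa^{\circ(l-1)}(t)+O(\log^{-3/2}N)=\kappa^{\circ(l-1)}(t)+o(1-\rho).\tag{11}$$
Let $h_i$ be the rows of $F_{l-1}^0$, normalized to unit length. Let $w_1,\dots,w_m$ be the columns of $\sqrt{n_{l-1}}\,W_l^0$.

*Part (a).* For $l=1$ the claim follows from Corollary 3.1 with $p=1/\log N$. Let $l\ge2$, so that $\rho\ge1/\pi$.

For the analysis only, add $N$ coordinates to the input space and $N$ independent Gaussian rows to $W_1^0$. Feed in the new coordinate vectors as extra inputs. Let $u$ be the unit vector along the average of their normalized features at layer $l-1$. By (11), uniformly in $i$,
$$\gamma_i:=\langle h_i,u\rangle=\sqrt\rho+o(1-\rho).$$

Condition on the earlier layers and on the independent standard Gaussians $g_j=\langle u,w_j\rangle$. For each $i$, the events $\langle h_i,w_j\rangle<1/m$ are then independent over $j$. Their probabilities are
$$q_{ij}=\Psi\Big(\frac{1/m-\gamma_ig_j}{\sqrt{1-\gamma_i^2}}\Big)=\Psi\big(-\beta g_j+o(\beta)(1+|g_j|)\big).$$
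Set $\ell_j=-\log\Psi(-\beta g_j)$. By (10), $-\log q_{ij}=\ell_j+o(I_l)(1+g_j^2)$. Since $m\to\infty$, Chebyshev's inequality gives, with probability $1-o(1)$,
$$\sum_j\ell_j=(1+o(1))mI_l,\qquad\sum_j\ell_j^2=O(mI_l^2),\qquad\sum_jg_j^2\le2m .$$

Fix a small $\xi>0$. By Cauchy–Schwarz, any $\lfloor\xi m\rfloor$ of the $\ell_j$ sum to $O(\sqrt\xi\,mI_l)$. There are at most $\exp(O(\sqrt\xi\,m))$ ways to choose them. Thus the conditional probability that $b_{l,i}\le\xi m$ is at most
$$\exp\big(-(1-O(\sqrt\xi)-o(1))\,mI_l\big).$$
This is $o(1/N)$ when $\xi$ is small in terms of $\varepsilon$.

So with probability $1-o(1)$, every $b_{l,i}$ exceeds $\xi m$. For large $N$, this gives (6) at layer $l$ with $\Gamma_l=\max(2,N^{3/(\xi m)})=N^{o(1)}$. At the other narrow layers, take $\Gamma=4M$ and use (9). With $p=1/\log N$ we have $B=N^{o(1)}$, and Theorem 2.5 applies.

*Part (b).* The iterates of $\kappa$ are increasing and convex, and they fix $1$. Hence $\kappa^{\circ(l-1)}(t)\le\rho+\max(t,0)(1-\rho)$. Fix a small $\xi>0$. By (11), with probability $1-o(1)$, all $i\ne k$ satisfy
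$$\langle h_i,h_k\rangle\le\rho':=\rho+\xi(1-\rho).$$
Condition on such earlier layers. The number $\beta'=\sqrt{\rho'/(1-\rho')}$ satisfies $\beta'^2=(\beta^2+\xi)/(1-\xi)$. So (10) gives $I(\beta')\le(1+O(\sqrt\xi))I_l$.

We use the following case of the comparison inequality of Gordon (1985). Let two centered Gaussian arrays have the same covariances within each row. If all covariances between different rows are at least as large in the second array, then the event that every row has a nonnegative entry is at least as likely for the second array.

Compare $\langle h_i,w_j\rangle$ with $\sqrt{\rho'}g_j+\sqrt{1-\rho'}g_{ij}$, where all $g_j,g_{ij}$ are independent standard Gaussians. The probability that every sample has a nonnegative pre-activation in layer $l$ is then at most
$$\mathbb E\Big(1-\prod_{j=1}^m\Psi(-\beta'g_j)\Big)^N.$$
By Chebyshev's inequality, with probability $1-o(1)$ the product equals $\exp(-(1+o(1))mI(\beta'))$. For small $\xi$ this is at least $N^{-1+\varepsilon/2}$, so the expectation tends to zero.

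Finally, a sample with only negative pre-activations in layer $l$ has zero rows in both $F_{L-1}^0$ and $J(\theta_0)$. $\Box$

For $1\ll l\ll\sqrt{\log N}$, the critical width is therefore $(18\pi^2+o(1))(\log N)/l^2$. For $l=\lfloor\sqrt{\log N}\rfloor$, part (a) applies however slowly $m$ grows.

Part (b) covers uniform data on the sphere as soon as $n_0/\log N\to\infty$. It rules out any argument that starts from a positive definite kernel at initialization. In contrast to Theorem 3.2, it does not show that the lost sample is never recovered during training.

## 4. Further Related Work

The closest results are those of Nguyen (2021) and the singular value bounds of Nguyen, Mondelli and Montúfar (2021) on which they rest. We take from the former the architecture and the use of $\sigma_{\min}(F_{L-1})$ to control the loss. Under Gaussian initialization, both works need the narrow layers to grow as a power of $N$. The earlier analyses of Allen-Zhu et al. (2019) and Zou and Gu (2019) treat separated data, with polynomial width in every hidden layer.

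Narrow layers also appear in other settings. Nguyen and Mondelli (2020) place them after a wide first layer, and use a smooth, strictly increasing activation that cannot switch a sample off. Bombari et al. (2022) reach a nearly linear number of parameters for smooth activations and random data. Karhadkar et al. (2024) bound the initial tangent kernel of deep ReLU networks whose first layer is wide and whose later layers have logarithmic width. Chen et al. (2021) obtain polylogarithmic widths for classification, under a margin condition on the labels. None of these works gives a threshold for the narrow layers with a matching failure of GD.

For a single random layer, Becchetti et al. (2026) study the width needed for exact and stable full rank on separated data. Lemma 2.3 is a statement of that kind, and we do not claim it as new. Injectivity of a Gaussian ReLU layer on the whole input space needs width proportional to the input dimension (Puthawala et al., 2022), and Xie (2026) determines the sharp ratio. Lemma 2.2 concerns a finite set of rays, and is independent of the dimension.

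Lu et al. (2020) and Rister and Rubin (2020) study the loss of inputs in narrow random ReLU layers, mainly through the event that the whole network is inactive. The propagation of correlations in (11) is standard; see Daniely et al. (2016). The function $I$ is the energetic term in the perceptron calculation of Gardner (1988).

## References

- Z. Allen-Zhu, Y. Li, Z. Song. A convergence theory for deep learning via over-parameterization. ICML, 2019.
- L. Becchetti, M. Russo, R. Skorupinski. Dimension-free rank lifting from random hyperplane arrangements. arXiv:2609.39855, 2026.
- J. Bolte, E. Pauwels. Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning. Mathematical Programming, 2021.
- S. Bombari, M. H. Amani, M. Mondelli. Memorization and optimization in deep neural networks with minimum over-parameterization. NeurIPS, 2022.
- S. Chatterjee. Convergence of gradient descent for deep neural networks. arXiv:2203.16462, 2022.
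- Z. Chen, Y. Cao, D. Zou, Q. Gu. How much over-parameterization is sufficient to learn deep ReLU networks? ICLR, 2021.
- Y. Cho, L. Saul. Kernel methods for deep learning. NIPS, 2009.
- A. Daniely, R. Frostig, Y. Singer. Toward deeper understanding of neural networks: the power of initialization and a dual view on expressivity. NIPS, 2016.
- D. Davis, D. Drusvyatskiy, S. Kakade, J. D. Lee. Stochastic subgradient method converges on tame functions. Foundations of Computational Mathematics, 2020.
- E. Gardner. The space of interactions in neural network models. Journal of Physics A, 1988.
- Y. Gordon. Some inequalities for Gaussian processes and applications. Israel Journal of Mathematics, 1985.
- S. Hayou, A. Doucet, J. Rousseau. On the impact of the activation function on deep neural networks training. ICML, 2019.
- K. Karhadkar, M. Murray, G. Montúfar. Bounds for the smallest eigenvalue of the NTK for arbitrary spherical data of arbitrary dimension. NeurIPS, 2024.
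- L. Lu, Y. Shin, Y. Su, G. E. Karniadakis. Dying ReLU and initialization: theory and numerical examples. Communications in Computational Physics, 2020.
- Q. Nguyen. On the proof of global convergence of gradient descent for deep ReLU networks with linear widths. ICML, 2021.
- Q. Nguyen, M. Mondelli. Global convergence of deep networks with one wide layer followed by pyramidal topology. NeurIPS, 2020.
- Q. Nguyen, M. Mondelli, G. Montúfar. Tight bounds on the smallest eigenvalue of the neural tangent kernel for deep ReLU networks. ICML, 2021.
- S. Oymak, M. Soltanolkotabi. Overparameterized nonlinear learning: gradient descent takes the shortest path? ICML, 2019.
- M. Puthawala, K. Kothari, M. Lassas, I. Dokmanić, M. de Hoop. Globally injective ReLU networks. JMLR, 2022.
- B. Rister, D. L. Rubin. Probabilistic bounds on neuron death in deep rectifier networks. arXiv preprint, 2020.
- J. A. Tropp. User-friendly tail bounds for sums of random matrices. Foundations of Computational Mathematics, 2012.
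- X. Xie. The injectivity threshold of a Gaussian ReLU layer. arXiv:2610.07492, 2026.
- D. Zou, Q. Gu. An improved analysis of training over-parameterized deep neural networks. NeurIPS, 2019.
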